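# Vanishing Proximal Terms and Primal Convergence of the Alternating Split Bregman Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating split Bregman iteration for minimizing $\varphi(x)+\psi(Bx)$ over $\mathbb R^n$ need not have a convergent primal sequence when $B$ has a null space. Li, Shen, Xu and Zhang restored convergence with a proximal term of fixed weight. We determine how much of this term is needed. The weights $\varepsilon_k$ are nonincreasing and may vanish, and ties are broken by taking the minimizer nearest to the previous iterate. We assume that a saddle point exists and that the subproblems are solvable. Primal convergence holds for all convex problems if and only if $\inf_k\varepsilon_k>0$. It holds for all semi-algebraic convex problems if and only if $k^\beta\varepsilon_k\to\infty$ for every $\beta>0$. Both conditions remain necessary when the domain is compact and no tie ever occurs. In contrast, no proximal term is needed, whatever $\psi$ and $B$ are, when $\varphi$ is a sum of univariate, polyhedral or strictly convex functions of linear images of $x$ satisfying the usual qualification condition. Sums of a fixed norm have this property exactly when the norm is polyhedral. For the difference matrix of total variation, we characterize the coercive functions $\varphi$ for which the iteration without a proximal term converges for every $\psi$.

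## 1 Introduction

This paper concerns the optimization problem

$$\min\{\varphi(x)+\psi(Bx):x\in\mathbb R^n\},\tag{1}$$

where $\varphi$ and $\psi$ are proper lower semicontinuous convex functions and $B$ is an $m\times n$ matrix. A standard method for (1) is the alternating split Bregman iteration (ASBI) [11], a form of the alternating direction method of multipliers. Its dual iterates $y^k$ and the vectors $Bx^k$ converge [14, 17]. The object of interest, however, is $x^k$.

Known convergence results for $x^k$ remove the degeneracy in one way or another. They assume that $B$ is injective [10], that the solution is unique [6], or that a suitable resolvent is single-valued and Lipschitz [5]. In general the subproblem for $x^{k+1}$ may have no solution [7]. When it has several, one can destroy convergence by choosing among them badly [18, Example 6.2].

Li, Shen, Xu and Zhang [14, Section 8] embed ASBI in a family with a parameter $\theta\in[0,1]$. The value $\theta=1$ gives ASBI, and $1-\theta$ is the weight of a proximal term. They prove primal convergence for each fixed $\theta<1$ and remark that their theorem fails at $\theta=1$. Nonincreasing proximal terms are treated in [1], under uniform positivity or injectivity assumptions.

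We ask what lies between these two cases. May $\theta$ increase to $1$ during the iteration, and if so, how fast? Moreover, as $\theta\uparrow1$, a single step of the scheme of [14] tends to a particular ASBI step, the one that selects the minimizer nearest to $x^k$. Is this trace of the proximal term already enough?

The answer depends on the class of functions. For general convex functions, no sequence $\theta_k\uparrow1$ is safe, however slow. For semi-algebraic functions, the safe sequences are exactly those for which $1-\theta_k$ decays more slowly than every power of $k$. For a class of functions $\varphi$ containing the usual fidelity terms of image restoration, every nondecreasing sequence is safe, including $\theta_k\equiv1$. This last result requires no error bound or rate of convergence, and $\psi$ is arbitrary. To our knowledge these results are new. The last one rests on a stability property of polyhedral projections that comes from the theory of the Skorokhod problem [9, 13].

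The paper has seven sections. Section 2 defines the iteration and derives its basic estimate. Sections 3, 4 and 5 treat the three classes in turn. Section 6 gives an exact criterion for the unmodified iteration and applies it to norms. Section 7 contains our conclusions.

## 2 The Iteration and its Basic Properties

In this section we describe the iteration and collect the facts that hold for all weights.

We write $\Gamma_0(\mathbb R^d)$ for the proper lower semicontinuous convex functions on $\mathbb R^d$, $\|\cdot\|$ for the Euclidean norm, and $\iota_C$ for the indicator function of a set $C$. Throughout, we assume that the set of saddle points

$$Z:=\{(x,y):-B^\top y\in\partial\varphi(x),\ y\in\partial\psi(Bx)\}$$

is nonempty. If $(x,y)\in Z$, then $x$ solves (1).

Scheme (94) of [14] has parameters $\nu>0$ and $\alpha>\nu\|B\|^2$. Dividing $\varphi,\psi,\alpha$ and $y$ by $\nu$, we may take $\nu=1$. Rescaling $x$ changes $\alpha$ to any positive value, so the counterexamples below can be transferred to any prescribed $\alpha$ and $\nu$.

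Let $S:=\alpha I-B^\top B$, which is positive definite, and let $\|x\|_S^2:=\langle x,Sx\rangle$. A *schedule* is a nonincreasing sequence $\varepsilon_k=1-\theta_k\in[0,1]$. With $\theta_k$ in place of $\theta$, the scheme reads

$$y^{k+1}=\operatorname{prox}_{\psi^*}(Bx^k+y^k),\qquad c^k=Bx^k+y^k-2y^{k+1},\tag{2}$$

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{\varphi(x)+\tfrac12\|Bx-c^k\|^2+\tfrac{\varepsilon_k}{2}\|x-x^k\|_S^2\Big\}.\tag{3}$$

If $\varepsilon_k>0$, the minimizer exists and is unique. If $\varepsilon_k=0$, we take the minimizer nearest to $x^k$. All minimizers have the same image under $B$, so it does not matter whether distance is measured by $\|\cdot\|$ or by $\|\cdot\|_S$. An *orbit* is an infinite sequence $v^k=(x^k,y^k)$ generated in this way. The term thus presupposes that the subproblems encountered are solvable.

Define

$$H_k:=\begin{bmatrix}B^\top B+\varepsilon_kS&B^\top\\B&I\end{bmatrix},\qquad \mathcal A(x,y):=(\partial\varphi(x)+B^\top y)\times(\partial\psi^*(y)-Bx).$$

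The operator $\mathcal A$ has closed graph and zero set $Z$. The optimality conditions for (2) and (3) say that

$$r^k:=H_k(v^k-v^{k+1})\in\mathcal A(v^{k+1}).\tag{4}$$

Put $|v|_k^2:=\langle v,H_kv\rangle=\|Bx+y\|^2+\varepsilon_k\|x\|_S^2$. There is a constant $\kappa$, independent of $k$, such that

$$\kappa^{-1}\varepsilon_k\|v\|^2\le|v|_k^2\le\kappa\|v\|^2.\tag{5}$$

For a given $v^*=(x^*,y^*)\in Z$, let

$$D(x):=\varphi(x)-\varphi(x^*)+\langle y^*,B(x-x^*)\rangle\ge0.$$

The next two lemmas are standard.

**Lemma 2.1** *For every orbit and every $v^*\in Z$,*

$$|v^{k+1}-v^*|_{k+1}^2+|v^{k+1}-v^k|_k^2+2D(x^{k+1})\le|v^k-v^*|_k^2.\tag{6}$$

*Consequently $\sum_k\|r^k\|^2<\infty$, $D(x^k)\to0$, and the sequences $Bx^k$ and $y^k$ are bounded.*

Proof: If $r=(r_1,r_2)\in\mathcal A(v)$, then

$$\langle r,v-v^*\rangle=\langle r_1-B^\top y+B^\top y^*,x-x^*\rangle+\langle r_2+Bx-Bx^*,y-y^*\rangle.$$

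The first term is at least $D(x)$ by the subgradient inequality. The second is nonnegative by the monotonicity of $\partial\psi^*$. We apply this to (4) and use

$$2\langle r^k,v^{k+1}-v^*\rangle=|v^k-v^*|_k^2-|v^{k+1}-v^*|_k^2-|v^{k+1}-v^k|_k^2.$$

Since $|\cdot|_{k+1}\le|\cdot|_k$, inequality (6) follows.

Summing (6) and using $\|r^k\|^2\le\kappa|v^{k+1}-v^k|_k^2$ gives the next two assertions. Finally, (6) bounds $Bx^k+y^k$, and then (2) bounds $y^k$. □

**Lemma 2.2** *If the sequence $x^k$ is bounded, then all cluster points of $v^k$ lie in $Z$, and $Bx^k$ and $y^k$ converge. If $\inf_k\varepsilon_k>0$, then $v^k$ converges to a point of $Z$.*

Proof: Cluster points lie in $Z$ by (4), since $r^k\to0$. Take one of them as $v^*$. The nonincreasing sequence $|v^k-v^*|_k$ then tends to zero. Hence $Bx^k+y^k$ converges, and by (2) so do $y^k$ and $Bx^k$.

If $\inf_k\varepsilon_k>0$, then (5) and (6) give boundedness, and (5) turns $|v^k-v^*|_k\to0$ into $v^k\to v^*$. □

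Neither proof uses the tie-breaking rule.

## 3 General Convex Functions

We show in this section that the uniform positivity in Lemma 2.2 cannot be weakened for general convex functions. The example uses thin nested sublevel sets with alternating tilts, a device familiar from counterexamples such as those in [3].

**Theorem 3.1** *For a given schedule, the primal sequence converges for every problem (1) and every orbit if and only if $\inf_k\varepsilon_k>0$. If $\varepsilon_k\to0$, convergence fails for a problem with $n=2$ in which $\varphi$ has compact domain and every subproblem along the orbit has a unique solution.*

Proof: Sufficiency is part of Lemma 2.2. Suppose that $\varepsilon_k\to0$. Write $x=(z,t)$ and take $B=[1\ \ 0]$, $\alpha=2$, $\psi=0$, $x^0=(1,0)$ and $y^0=0$. Then $y^k=0$, and $x^{k+1}$ minimizes

$$\varphi(z,t)+\tfrac{1+\varepsilon_k}{2}(z-z_k)^2+\varepsilon_k(t-t_k)^2.$$

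Let $a_j:=16^{-j}$. For $j\ge1$, choose $N_j\ge1$ such that $\varepsilon_k\le a_j^2$ for $k\ge N_j$. Then choose $\delta_j>0$ with $\delta_j\le a_j/N_j$ and $\delta_{j+1}\le\delta_j/4$. Set

$$\ell_j(z,t):=z-a_j(2+(-1)^jt),\qquad \varphi:=\max\Big\{0,\sup_{j\ge1}\delta_j\ell_j\Big\}+\iota_{[-2,2]\times[-1,1]}.$$

On its domain, $\varphi$ is nondecreasing in $z$ and vanishes exactly when $z\le0$. In particular $Z\neq\emptyset$ and $D=\varphi$.

If $z<16a_j$, then $\ell_i<0$ for $i<j$, so the right derivative of $\varphi$ in $z$ is at most $\delta_j$. Optimality in $z$ therefore gives

$$z_{k+1}\le z_k,\qquad\text{and}\qquad z_k-z_{k+1}\le\delta_j\ \text{ whenever }z_{k+1}<16a_j.\tag{7}$$

Since $\delta_j\to0$, it follows inductively that $z_k>0$. We have $\varphi\ge\delta_ja_j$ for $z\ge4a_j$, and $\varphi(x^k)\to0$ by Lemma 2.1. Hence $z_k\to0$.

For $z>0$, the function $\varphi(z,\cdot)$ on $[-1,1]$ is a maximum of finitely many nonconstant affine functions. It has a unique minimizer, so the subproblems have unique solutions even if $\varepsilon_k=0$.

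Fix $j$. In the strip $4a_j<z<16a_j$, $|t|\le1$, we have $\delta_j\ell_j>\delta_jz/4\ge\delta_i\ell_i$ for $i>j$. Thus $\varphi=\delta_j\ell_j$ there.

Let $k_1$ and $k_2$ be the first indices with $z_k<15a_j$ and $z_k<6a_j$, respectively. By (7),

$$k_1\ge N_j,\qquad z_{k_1}\ge14a_j,\qquad z_{k_2}\ge5a_j,\qquad k_2-k_1\ge8a_j/\delta_j.$$

For $k_1\le k<k_2$, the point $x^{k+1}$ lies in the strip. Hence $t_{k+1}$ minimizes

$$-(-1)^j\delta_ja_jt+\varepsilon_k(t-t_k)^2\quad\text{over }[-1,1].$$

As $\varepsilon_k\le a_j^2$, each of these steps either ends at $(-1)^j$ or moves toward it by at least $\delta_j/(2a_j)$. There are at least $8a_j/\delta_j$ steps, so $t_{k_2}=(-1)^j$. This holds for every $j$, and therefore $t_k$ does not converge. □

## 4 Semi-Algebraic Functions

We now assume that $\varphi$ and $\psi$ have semi-algebraic epigraphs. The relevant condition on the schedule becomes

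$$\lim_{k\to\infty}k^\beta\varepsilon_k=\infty\quad\text{for every }\beta>0.\tag{8}$$

For example, (8) holds for $\varepsilon_k=1/\log(k+3)$. We first prove sufficiency. The combination of Fejér monotonicity with a semi-algebraic error bound is used for a fixed metric in [4]. Here we need a global bound, because the orbit is not known in advance to be bounded.

**Proposition 4.1** *If $\varphi$ and $\psi$ are semi-algebraic and the schedule satisfies (8), then every orbit converges to a point of $Z$.*

Proof: The function

$$R(x,y):=\big\|\big(x-\operatorname{prox}_\varphi(x-B^\top y),\ y-\operatorname{prox}_{\psi^*}(y+Bx)\big)\big\|$$

is continuous and semi-algebraic, and its zero set is $Z$. By (4) and the nonexpansiveness of proximity operators, $R(v^{k+1})\le\|r^k\|$.

We use two facts about continuous semi-algebraic functions on a Euclidean space. If $f^{-1}(0)\subseteq g^{-1}(0)$, then some power of $g$ equals $f$ times a continuous semi-algebraic function [2, Theorem 2.6.6]. Every such function has polynomial growth [2, Proposition 2.6.2]. Hence there are $C,L,M>0$ such that

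$$\operatorname{dist}(v,Z)^L\le C(1+\|v\|)^MR(v)\quad\text{for all }v.\tag{9}$$

Given $N$, Lemma 2.1 provides an index $k<N$ with $\|r^k\|=O(N^{-1/2})$. By (5), (6) and (8), we have $\|v^{k+1}\|=O(\varepsilon_N^{-1/2})=N^{o(1)}$. By (9) there is a point $\bar v_N\in Z$ with

$$\|v^{k+1}-\bar v_N\|\le N^{-1/(2L)+o(1)}.$$

We apply (5) and (6) with $v^*=\bar v_N$. For $N\le j\le2N$ this yields

$$\|v^j-\bar v_N\|\le\kappa\,\varepsilon_{2N}^{-1/2}\|v^{k+1}-\bar v_N\|\le N^{-1/(2L)+o(1)}.$$

These bounds are summable over $N=2^i$. Thus $v^k$ is a Cauchy sequence, and its limit lies in $Z$. □

For necessity we cannot use infinitely many affine pieces as in Section 3. Instead, we build a slow oscillator into the iteration and let it drive a coordinate in the null space of $B$.

Fix an integer $q\ge4$. Let $g(\tau):=\tau^2/2+\tau^4/4$ and

$$\Lambda(a,b,t):=g(a)+g^*(3a-b)+\tfrac1{20}(t-a)^2.$$

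This function is smooth and semi-algebraic, and its Hessian is positive definite. If $P$ is defined by $b=3a-P-P^3$, then

$$\Lambda_a=a+a^3+3P+\tfrac{a-t}{10},\qquad\Lambda_b=-P,\qquad\Lambda_t=\tfrac{t-a}{10}.\tag{10}$$

For $x=(s,z,u,t)$ with $s>0$, put

$$\Psi(x):=s^{q+2}\Lambda(z/s^2,u/s^q,t),\qquad\Phi(x):=s^q/q+\Psi(x).$$

For $0<\sigma<1$, define the open set

$$\Omega:=\{(s,s^2a,s^qb,t):0<s<\sigma,\ |a|<3,\ |b|<50,\ |t|<3\}.$$

On $\Omega$ we have

$$\nabla\Phi=\big(s^{q-1}(1+O(s^2)),\ s^q\Lambda_a,\ s^2\Lambda_b,\ s^{q+2}\Lambda_t\big).\tag{11}$$

Here and in the next two lemmas, implied constants depend only on $q$.

**Lemma 4.2** *For small $\sigma$, there is a semi-algebraic $\varphi\in\Gamma_0(\mathbb R^4)$ with domain $[-50,50]^4$ that equals $\Phi$ on $\Omega$. Its Hessian is positive definite on $\Omega$.*

Proof: We claim that

$$\Phi(x')\ge\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle\quad\text{for }x,x'\in\Omega.\tag{12}$$

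Let $\lambda:=\max\{s,s'\}$, and divide the four coordinates by $\lambda,\lambda^2,\lambda^q,1$. Up to a positive factor, $\Phi$ becomes $s^q/q+\lambda^2\Psi$, and now $\max\{s,s'\}=1$.

Suppose that $\min\{s,s'\}\le1/2$. The gap in the tangent inequality for $s^q/q$ is then bounded below by a positive constant. The coordinates of the two points, and the values of $\Psi$ and $\nabla\Psi$ there, are uniformly bounded. Hence (12) holds for small $\lambda$.

Otherwise both points lie in the box $[\frac12,1]\times[-3,3]\times[-50,50]\times[-3,3]$. On this box the Hessian of $\Psi$ is bounded, and its $(z,u,t)$ block is uniformly positive definite. The second derivative of $s^q/q$ is bounded away from zero. By the Schur complement criterion, $s^q/q+\lambda^2\Psi$ has positive definite Hessian on the box for small $\lambda$. This proves (12) and the assertion about the Hessian.

Let $\varphi$ be the supremum of the tangent affine functions of $\Phi$ at points of $\Omega$, plus $\iota_{[-50,50]^4}$. The supremum is finite, since $\Omega$ is bounded and $\Phi$ and $\nabla\Phi$ are bounded on it. It is semi-algebraic by the Tarski–Seidenberg theorem, and it equals $\Phi$ on $\Omega$ by (12). □

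With this $\varphi$ we take

$$Bx:=(s,z,u),\qquad\psi:=\iota_{\{d\in\mathbb R^3:\,d_3=0\}},\qquad\alpha:=1+\sigma.$$

The minimum in (1) is attained and $0\in\operatorname{int}\operatorname{dom}\varphi$, so $Z\ne\emptyset$. We start from $x^0:=(\sigma/2,\sigma^2/4,0,0)$ and $y^0:=0$.

The map $\operatorname{prox}_{\psi^*}$ is the projection onto the third axis. With $\zeta_k:=u_k+y_3^k$, we therefore have

$$c^k=(s_k,z_k,-\zeta_k),\qquad\zeta_{k+1}=\zeta_k+u_{k+1}.$$

Define

$$a_k:=z_k/s_k^2,\qquad p_k:=\zeta_k/s_k^2,\qquad\rho_k:=(a_k^2+p_k^2)^{1/2},\qquad h_k:=s_k^{q-2}.$$

**Lemma 4.3** *If $\sigma$ is small, then for every schedule and every $k$ the subproblem (3) has a unique solution, and the following statements hold.*

(i) *$x^k\in\Omega$, $\ \frac12\le\rho_k\le2$ and $|t_k|\le2$.*

(ii) *$1/h_{k+1}-1/h_k=(q-2)(1+O(\sigma))$.*

(iii) *$a_{k+1}-a_k=O(h_k)$, and the polar angle of $(a_k,p_k)$ increases in step $k$ by an amount in $[h_k,5h_k]$.*

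(iv) *$t_{k+1}-a_{k+1}=\mu_k(t_k-a_{k+1})$, where $\mu_k:=10\alpha\varepsilon_k/(10\alpha\varepsilon_k+s_{k+1}^{q+2})$.*

Proof: Item (i) holds for $k=0$. Assume it for $k$, and write $h:=h_k\le\sigma^2$ and $e:=\sigma\varepsilon_k$. Note that $S=\operatorname{diag}(\sigma,\sigma,\sigma,\alpha)$.

We look for $x^{k+1}=(s,s^2a,u,t)$ with $s=s_k/(1+\lambda)$ and $u=s^qb$. By (10) and (11), stationarity in (3) is equivalent to

$$\begin{aligned}
\lambda&=\frac{\Phi_s}{(1+e)s},& a&=(1+\lambda)^2a_k-\frac{s^{q-2}\Lambda_a}{1+e},\\
b&=3a-P-P^3,& t&=\mu t_k+(1-\mu)a,
\end{aligned}\tag{13}$$

where

$$P:=(1+\lambda)^2p_k+\frac{u+e(u-u_k)}{s^2},\qquad\mu:=\frac{10\alpha\varepsilon_k}{10\alpha\varepsilon_k+s^{q+2}}.$$

Consider $(\lambda,a,b,t)$ in the box

$$[0,2h]\times[-\tfrac52,\tfrac52]\times[-40,40]\times[-\tfrac52,\tfrac52].$$

On this box the right-hand side for $\lambda$ is $h(1+O(\sigma))$, the right-hand side for $a$ is $a_k+O(h)$, and $P=p_k+O(h)$. For small $\sigma$, the right-hand sides of (13) thus define a continuous map of the box into itself. Brouwer's theorem gives a stationary point in $\Omega$. By Lemma 4.2, it is the unique minimizer in (3). The equations for $\lambda$ and $t$ give (ii) and (iv).

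Since $p_{k+1}=(1+\lambda)^2p_k+s^{q-2}b$, equations (10) and (13) give

$$\begin{aligned}
a_{k+1}-a_k&=h\Big(a_k-a_k^3-3p_k-\frac{a_k-t_{k+1}}{10}+O(\sigma)\Big),\\
p_{k+1}-p_k&=h\big(p_k-p_k^3+3a_k+O(\sigma)\big).
\end{aligned}\tag{14}$$

Write $\rho:=\rho_k$. Using $|t_{k+1}|\le5/2$ and $\rho^4/2\le a_k^4+p_k^4\le\rho^4$, we obtain

$$\rho^2-\rho^4-\frac{\rho(\rho+5/2)}{10}-O(\sigma)\le\frac{\rho_{k+1}^2-\rho^2}{2h}\le\rho^2-\frac{\rho^4}{2}+\frac{\rho(\rho+5/2)}{10}+O(\sigma).$$

For small $\sigma$, the lower bound is positive in a fixed neighborhood of $\rho=1/2$, and the upper bound is negative in a fixed neighborhood of $\rho=2$. Since $\rho_{k+1}-\rho_k=O(\sigma^2)$, we conclude that $\rho_{k+1}\in[\frac12,2]$. Then $|t_{k+1}|\le2$ by (iv), and (i) holds for $k+1$.

Finally, by (14) the increment of the polar angle is

$$h\Big(3+\frac{a_kp_k(a_k^2-p_k^2)}{\rho^2}+\frac{p_k(a_k-t_{k+1})}{10\rho^2}+O(\sigma)\Big).$$

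The two fractions are bounded in absolute value by $\rho^2/4\le1$ and $(\rho+2)/(10\rho)\le1/2$, respectively. This proves (iii). □

We can now prove the main result of this section.

**Theorem 4.4** *For a given schedule, the primal sequence converges for every semi-algebraic problem (1) and every orbit if and only if (8) holds. If (8) fails, convergence fails for a semi-algebraic problem with $n=4$ in which $\varphi$ has compact domain and every subproblem along the orbit has a unique solution.*

Proof: Sufficiency is Proposition 4.1. If (8) fails, there is $\beta>0$ such that $\varepsilon_N\le N^{-\beta}$ for infinitely many $N$. Choose $q\ge4$ with $4/(q-2)<\beta$, and consider the orbit of Lemma 4.3. By (ii), $h_k$ is bounded above and below by positive multiples of $1/k$. Hence we can fix an integer $M>2$ such that $\sum_{k=2N}^{MN-1}h_k>2\pi$ for all large $N$.

Let $N$ be large with $\varepsilon_N\le N^{-\beta}$. We have $s_{k+1}^{q+2}=h_{k+1}^{1+4/(q-2)}$, and the schedule is nonincreasing. Therefore

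$$\mu_k\le\frac1{1+K_Nh_k}\quad\text{for }N\le k\le MN,$$

where $K_N$ is a fixed positive multiple of $N^{\beta-4/(q-2)}$. In particular $K_N\to\infty$.

Put $\eta_k:=|t_k-a_k|\le4$. By (iii) and (iv), there is a constant $C$ such that $\eta_{k+1}\le(\eta_k+Ch_k)/(1+K_Nh_k)$ in this range. Equivalently,

$$\eta_{k+1}-\frac C{K_N}\le\frac{\eta_k-C/K_N}{1+K_Nh_k}.$$

It follows that

$$\max_{2N\le k\le MN}\eta_k\le\frac C{K_N}+\frac4{K_N\sum_{i=N}^{2N-1}h_i},$$

and the right-hand side tends to zero.

Between the indices $2N$ and $MN$, the point $(a_k,p_k)$ makes a full turn in steps of angle $O(1/N)$, at distance at least $1/2$ from the origin. Thus $t_k$ takes a value above $1/4$ and a value below $-1/4$ in this range. This happens for infinitely many $N$, so $t_k$ does not converge. □

## 5 Functions That Need No Proximal Term

In this section we identify functions $\varphi$ for which every schedule works, with arbitrary $\psi$ and $B$.

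**Definition 5.1** *A function $\varphi$ satisfies Condition-P if it is a finite sum $\varphi(x)=\sum_if_i(A_ix)$, with matrices $A_i$ and proper lower semicontinuous convex functions $f_i$, such that:*

(i) *each $f_i$ is a function of one variable, or is polyhedral, or is strictly convex on its domain;*

(ii) *for some $x$, we have $A_ix\in\operatorname{dom}f_i$ for all $i$, and $A_ix\in\operatorname{ri}\operatorname{dom}f_i$ for all nonpolyhedral $f_i$.*

Subject to (ii), this includes $\|Ax-z\|_p^p$ for $1\le p<\infty$, $\|Ax-z\|_\infty$, Huber and Kullback–Leibler fidelity terms, polyhedral constraints, and their sums. The matrix $A$ need not be injective.

The main tool is the following lemma, whose point is that the errors $\eta$ do not accumulate. It is a form of the known stability of polyhedral sweeping processes [9, 13] and is related to the boundedness theorem of [15]. We include a proof, which follows the idea in [9, 13] of adapting a convex function to a finite set of normals.

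**Lemma 5.2** *For each finite set $\mathcal N\subset\mathbb R^n$ there is $\gamma\ge0$ with the following property. If $\eta\ge0$ and*

$$p^i-p^{i+1}\in\operatorname{cone}\{a\in\mathcal N:\langle a,p^{i+1}\rangle\ge-\eta\}\quad\text{for }j\le i<k,$$

*then $\|p^k\|^2\le\|p^j\|^2+\gamma\eta^2$.*

Proof: We may assume that $\eta>0$ and that $\mathcal N$ contains a nonzero vector. Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $\mathcal N$, including $\{0\}$. Let $R:=\max_{a\in\mathcal N}\|a\|$, and let $\delta$ be the least positive value of $\operatorname{dist}(a,L)$ with $a\in\mathcal N$ and $L\in\mathcal L$. Define

$$\gamma_0:=0,\qquad\gamma_{d+1}:=\gamma_d+\delta^{-2}(2+R\sqrt{\gamma_d})^2,$$

$$V(p):=\max_{L\in\mathcal L}\big\{\operatorname{dist}(p,L)^2+\eta^2\gamma_{\dim L}\big\}.$$

Then $\|p\|^2\le V(p)\le\|p\|^2+\gamma_n\eta^2$. It suffices to show that $V(p^{i+1})\le V(p^i)$.

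Put $p:=p^{i+1}$. Let $L$, of dimension $d$, attain the maximum in $V(p)$, and let $\xi$ be the projection of $p$ onto $L^\perp$. Comparing $L$ with $\{0\}$ gives $\|p-\xi\|\le\eta\sqrt{\gamma_d}$.

Take $a\in\mathcal N$ with $\langle a,p\rangle\ge-\eta$. Then

$$\langle a,\xi\rangle\ge-\eta(1+R\sqrt{\gamma_d}).$$

If $a\notin L$, comparing $L$ with $L+\mathbb Ra$ gives

$$\frac{\langle a,\xi\rangle^2}{\operatorname{dist}(a,L)^2}\ge\eta^2(\gamma_{d+1}-\gamma_d),$$

so $|\langle a,\xi\rangle|\ge\eta(2+R\sqrt{\gamma_d})$. The two bounds force $\langle a,\xi\rangle>0$. If $a\in L$, then $\langle a,\xi\rangle=0$.

Hence $\langle p^i-p,\xi\rangle\ge0$. This implies $\operatorname{dist}(p^i,L)\ge\operatorname{dist}(p,L)$, and so $V(p^i)\ge V(p)$. □

The next lemma finds polyhedra with fixed normals inside the sublevel sets of $D$. Inequalities and maxima of vectors are taken componentwise.

**Lemma 5.3** *Let $\varphi$ satisfy Condition-P and let $(x^*,y^*)\in Z$. There are matrices $F,G$ and a vector $b$ such that:*

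(i) *$D(x')\le D(x)$ whenever $Fx'=Fx$ and $Gx'\le\max\{Gx,b\}$;*

(ii) *for any sequence with $D(x^k)\to0$, we have $Fx^k\to Fx^*$ and $\max\{Gx^k,b\}\to b$.*

Proof: Under Definition 5.1(ii), the sum and chain rules [16, Theorems 23.8 and 23.9] give $-B^\top y^*=\sum_iA_i^\top\xi_i$ with $\xi_i\in\partial f_i(A_ix^*)$. Thus $D(x)=\sum_i\tilde f_i(A_ix)$, where

$$\tilde f_i(u):=f_i(u)-f_i(A_ix^*)-\langle\xi_i,u-A_ix^*\rangle\ge0.$$

It suffices to find suitable rows for each $\tilde f_i$, multiply them by $A_i$, and stack them.

If $\tilde f_i$ is univariate, its zero set is a closed interval. We put the at most two inequalities defining this interval into $(G,b)$. Both assertions hold because $\tilde f_i$ is positive and monotone on each side of the interval.

If $\tilde f_i$ is polyhedral, write it as $\max_{j\in J}(\langle g_j,u\rangle-b_j)$ on a domain $\{u:\langle g_j,u\rangle\le b_j,\ j\in J'\}$. We put all pairs $(g_j,b_j)$ with $j\in J\cup J'$ into $(G,b)$. Both assertions follow because, on its domain, $\tilde f_i$ equals the largest of the positive parts $(\langle g_j,u\rangle-b_j)_+$.

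If $\tilde f_i$ is strictly convex, we put the identity matrix into $F$, which makes (i) trivial. The only zero of $\tilde f_i$ is $A_ix^*$. By lower semicontinuity, $\tilde f_i$ is bounded away from zero on each sphere about this point. By convexity the same bound holds outside the sphere, which gives (ii). □

**Theorem 5.4** *If $\varphi$ satisfies Condition-P, then for every $\psi$ and $B$ with $Z\neq\emptyset$ and for every schedule, each orbit converges to a point of $Z$. In particular, this holds for ASBI with the nearest minimizer whenever its subproblems are solvable.*

Proof: Fix $(x^*,y^*)\in Z$ and take $F,G,b$ from Lemma 5.3. The polyhedron

$$P_k:=\{x:Bx=Bx^{k+1},\ Fx=Fx^{k+1},\ Gx\le\max\{Gx^{k+1},b\}\}$$

contains $x^{k+1}$. On $P_k$ the vector $Bx$ is constant. Hence $\varphi(x)\le\varphi(x^{k+1})$ there by Lemma 5.3(i), and $\|x-x^k\|_S^2$ differs from $\alpha\|x-x^k\|^2$ by a constant.

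It follows that $x^{k+1}$ is the Euclidean projection of $x^k$ onto $P_k$. For $\varepsilon_k>0$ this is a consequence of (3). For $\varepsilon_k=0$, all points of $P_k$ are minimizers in (3), and it is a consequence of the tie-breaking rule.

Let $\mathcal N$ consist of the rows of $\pm B$, $\pm F$ and $G$. The normal vector $x^k-x^{k+1}$ is a nonnegative combination of rows of $\pm B$ and $\pm F$ and of those rows $g_j$ of $G$ for which $\langle g_j,x^{k+1}\rangle\ge b_j$. If $G\bar x\le b$, each such $g_j$ satisfies $\langle g_j,x^{k+1}-\bar x\rangle\ge0$. Lemma 5.2, applied to $p^i:=x^i-\bar x$, then gives

$$\|x^k-\bar x\|^2\le\|x^j-\bar x\|^2+\gamma\sup_{i>j}\big(\|B(x^i-\bar x)\|+\|F(x^i-\bar x)\|\big)^2\quad\text{for }k\ge j.\tag{15}$$

By Lemmas 2.1 and 5.3(ii), the sequence $Bx^i$ is bounded and $Fx^i\to Fx^*$. Lemma 5.3(ii), applied to a constant sequence, also gives $Gx^*\le b$. Taking $\bar x=x^*$ in (15) shows that $x^k$ is bounded. By Lemma 2.2, $Bx^k$ and $y^k$ converge.

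Now let $\bar x$ be a cluster point of $x^k$. Then $G\bar x\le b$ by Lemma 5.3(ii), and the supremum in (15) tends to zero as $j\to\infty$. Letting $j\to\infty$ along a subsequence with $x^j\to\bar x$, we obtain $x^k\to\bar x$. The limit of $v^k$ lies in $Z$ by Lemma 2.2. □

## 6 The Unmodified Iteration

We devote this section to an exact criterion for the case $\varepsilon_k\equiv0$. We assume that $\varphi$ is coercive and that $B$ is not surjective. The difference matrix of total variation in [14] is not surjective, and its null space is one-dimensional.

Define

$$X(c):=\operatorname*{argmin}_x\big\{\varphi(x)+\tfrac12\|Bx-c\|^2\big\}.$$

This map has nonempty compact convex values and closed graph, and it is bounded on bounded sets. It depends only on the projection of $c$ onto the range $\mathcal R(B)$. The set $BX(c)$ is a single point $z(c)$, and the monotonicity of $\partial\varphi$ shows that $z(\cdot)$ is nonexpansive. In particular, the sequence $c^k$ in (2) does not depend on which minimizers $x^{k+1}\in X(c^k)$ are chosen.

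We first show that a suitable $\psi$ produces any rapidly convergent sequence of subproblems.

**Lemma 6.1** *Let $\bar c,c_k\in\mathcal R(B)$ satisfy $\|c_k-\bar c\|\le4^{-k}$. There are a finite convex function $\psi$ with $Z\ne\emptyset$ and a starting point such that $c^k=c_k$ for all $k\ge0$.*

Proof: Let $e$ be a unit vector orthogonal to $\mathcal R(B)$. Put $\bar d:=z(\bar c)$, $\bar y:=\bar d-\bar c$ and $\bar w:=\bar d+\bar y$. Starting from $w_0:=\bar w+32e$, define

$$d_k:=\tfrac12(w_k+c_k),\qquad y_k:=\tfrac12(w_k-c_k),\qquad w_{k+1}:=y_k+z(c_k).$$

The vector $w_{k+1}-\bar w-\frac12(w_k-\bar w)$ lies in $\mathcal R(B)$ and has norm at most $\frac32\,4^{-k}$. Hence the component of $w_k-\bar w$ in $\mathcal R(B)$ has norm at most $6\cdot2^{-k}$. With $\tau_k:=16\cdot2^{-k}$, we obtain

$$d_k=\bar d+\tau_ke+p_k,\qquad y_k=\bar y+\tau_ke+p_k',$$

where $p_k,p_k'\in\mathcal R(B)$ have norm at most $4\cdot2^{-k}$.

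Set

$$L_k(d):=\langle\bar y,d-\bar d\rangle+\tfrac12\tau_k^2+\langle y_k-\bar y,d-d_k\rangle,\qquad\psi:=\sup_kL_k.$$

The function $\psi$ is finite and convex. For $j\ne k$ and $i:=\min\{j,k\}$,

$$L_j(d_j)-L_k(d_j)=\tfrac12(\tau_j-\tau_k)^2-\langle p_k',p_j-p_k\rangle\ge32\cdot4^{-i}-32\cdot4^{-i}=0.$$

Therefore $y_j\in\partial\psi(d_j)$, that is, $y_j=\operatorname{prox}_{\psi^*}(w_j)$. In the limit, $\bar y\in\partial\psi(\bar d)$, so $(\bar x,\bar y)\in Z$ for every $\bar x\in X(\bar c)$.

Choose the starting point so that $Bx^0+y^0=w_0$. Induction gives $Bx^k+y^k=w_k$, $y^{k+1}=y_k$ and $c^k=c_k$. □

In the terminology of selection theory (see [8]), the map $X$ is *almost lower semicontinuous* if for every $\bar c$ there is $\bar x\in X(\bar c)$ such that $\operatorname{dist}(\bar x,X(c))\to0$ as $c\to\bar c$.

**Theorem 6.2** *Let $\varphi$ be coercive, let $B$ be non-surjective, and let $\varepsilon_k\equiv0$. The following are equivalent.*

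(i) *$X$ is almost lower semicontinuous.*

(ii) *For every $\psi$ with $Z\ne\emptyset$ and every starting point, some choice of minimizers $x^{k+1}\in X(c^k)$ converges.*

*If the null space of $B$ is one-dimensional, they are also equivalent to:*

(iii) *For every $\psi$ with $Z\ne\emptyset$ and every starting point, the nearest minimizers converge.*

Proof: Assume (i). By Lemma 2.1 the sequence $c^k$ is bounded, and hence so is $x^k$. By Lemma 2.2, $c^k$ converges to some $\bar c$. Let $\bar x$ be given by (i). Choosing the point of $X(c^k)$ nearest to $\bar x$ proves (ii).

Suppose in addition that the null space is spanned by a unit vector $u$. Consider the orbit with nearest minimizers, and put

$$t_k:=\langle x^k-\bar x,u\rangle,\qquad\eta_k:=\sup_{i\ge k}\operatorname{dist}(\bar x,X(c^i)).$$

Then $\eta_k\downarrow0$, and $t_{k+1}$ is the projection of $t_k$ onto an interval that meets $[-\eta_k,\eta_k]$. Hence both $\max\{t_k,\eta_k\}$ and $\max\{-t_k,\eta_k\}$ are nonincreasing, so $t_k$ converges. Since $Bx^k$ also converges, (iii) follows. Clearly (iii) implies (ii).

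Finally, suppose that (i) fails at $\bar c$, which we may take in $\mathcal R(B)$. Every point of $X(\bar c)$ is the center of an open ball that misses $X(c)$ for some $c\in\mathcal R(B)$ arbitrarily close to $\bar c$. Finitely many of these balls cover $X(\bar c)$. Choose $c_k\in\mathcal R(B)$ with $\|c_k-\bar c\|\le4^{-k}$ so that each of these balls misses $X(c_k)$ infinitely often, and apply Lemma 6.1. The limit of a convergent choice $x^{k+1}\in X(c_k)$ would lie in $X(\bar c)$, and hence in one of the balls. This is impossible, so (ii) fails. □

We close the section by showing that Condition-P cannot be enlarged to admit any nonpolyhedral norm as a summand. In particular, it cannot admit the Euclidean norm in dimension two or more.

**Corollary 6.3** *Let $h$ be a norm on $\mathbb R^d$, and consider problems (1) in which $\varphi(x)=\sum_ih(A_ix-b_i)$ is a finite sum. All orbits of all such problems with $\varepsilon_k\equiv0$ converge if and only if $h$ is polyhedral. If $h$ is not polyhedral, there is such a problem, with two summands, for which no choice of minimizers converges.*

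Proof: The polyhedral case follows from Theorem 5.4. Suppose that $h$ is not polyhedral. By Klee [12], a compact convex body is a polytope if all its two-dimensional sections through a fixed interior point are polygons. Some central planar section of the unit ball of $h$ therefore has infinitely many extreme points. They accumulate from one side at a point $e$ with $h(e)=1$. Hence there is a vector $f$, independent of $e$, such that $\chi(u):=h(e+uf)$ is affine on no interval $[0,u]$ with $u>0$. It follows that $(\chi(u)-1)/u$ is strictly increasing for $u>0$.

Let $B:=\operatorname{diag}(1,1,0)$ and

$$\varphi(z_1,z_2,t):=h(te+z_1f)+h((1-t)e+z_2f).$$

This function is coercive. The triangle inequality gives $\varphi\ge\chi(z_1+z_2)$, with equality at $(u,0,1)$ and $(0,u,0)$. For $u>0$ and $\gamma\in\partial\chi(u)$, the vector $(\gamma,\gamma,0)$ is thus a subgradient of $\varphi$ at both points. Consequently

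$$(u,0,1)\in X(u+\gamma,\gamma,0),\qquad(0,u,0)\in X(\gamma,u+\gamma,0).$$

For $0<t\le1$, the value $\varphi(u,0,t)=1+t(\chi(u/t)-1)$ is strictly decreasing in $t$. By convexity, every point of the first set has $t\ge1$. By symmetry, every point of the second has $t\le0$.

As $u\downarrow0$, the two arguments of $X$ tend to the same limit. Thus $X$ is not almost lower semicontinuous, and Theorem 6.2 completes the proof. □

## 7 Conclusions

We have determined which nonincreasing proximal weights guarantee primal convergence of the split Bregman iteration when a saddle point exists. For arbitrary convex functions the weights must stay bounded away from zero. For semi-algebraic functions they may vanish, but only more slowly than every power of the iteration count. Under Condition-P they may be omitted, provided that the subproblems are solvable and the nearest minimizer is selected.

Condition-P is only sufficient. Theorem 6.2 gives an exact criterion for the nearest-minimizer rule when $\varphi$ is coercive and $B$ is non-surjective with a one-dimensional null space. We do not have an exact criterion for that rule with larger null spaces.
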